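# An Exact Equivalence Theorem for Laplacian-Regularized Designs on Graphs and Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kiefer–Wolfowitz theorem, which identifies D-optimal with G-optimal designs, fails when a general quadratic penalty is added. We prove that it holds under Laplacian regularization. On every weighted graph, for every candidate set and every budget, the two criteria have the same unique optimal continuous design, and this design increases with the budget. The same is true for the Laplace–Beltrami penalty on closed manifolds of dimension at most three, once a design-independent constant is removed from the variance. We also analyze the sequential algorithm that labels the instance of largest variance. On every graph and after any number of labels, its worst mean squared error in predicting a label is at most three times that of the best design of the same size. The constant three is sharp.

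## 1 Introduction

In many learning problems instances are plentiful and only their labels are costly. When the instances lie near a low-dimensional manifold, it is standard to join neighbors in a graph and to penalize rough functions through its Laplacian (Zhu et al., 2003; Belkin et al., 2006). The experimenter must then decide where to spend a limited number of labels. A D-optimal design gains the most information about the function as a whole, while a G-optimal design makes the least certain prediction as certain as possible. Without a penalty these aims agree (Kiefer and Wolfowitz, 1960). Do they still agree under Laplacian regularization, and how good is a design built one label at a time?

He (2010) and Chen et al. (2010) proposed the two criteria for Laplacian-regularized regression. Li and Del Castillo (2019) sought a theory for them and stated an equivalence theorem for arbitrary features. Their argument makes no use of the Laplacian, and in that generality the statement is false (Section 5.1). We show that it is true when the penalty is the only restriction on the fitted function. The reason is a maximum principle: new labels reduce the variance most at one of the points where they are taken.

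For general penalties, the first-order condition for D-optimality is classical (see Chaloner and Verdinelli, 1995), and it gives an upper bound for the G-optimal value (Camilleri et al., 2021). For noiseless kernel models, Neumayer and Ullrich (2026) bound the uniform error of D-optimal points in terms of widths, with a factor that grows with the number of points unless one oversamples. Greedy selection of $n$ vectors attains the maximal volume within a factor $n!$ (Çivril and Magdon-Ismail, 2009).

Design for Gaussian fields associated with Markov processes goes back to Ylvisaker (1987). Johnson et al. (1990) related the two criteria to distance designs in a limit of weak correlation. On graphs, supermodularity gives guarantees for the average variance (Ma et al., 2012; Mahalanabis and Štefankovič, 2012), and the maximum variance has been studied on trees (Patterson, 2014). None of these works gives an exact regularized equivalence, or a constant-factor guarantee for the maximum variance of the sequential algorithm at an equal budget.

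This paper contributes the following:

a) D- and G-optimal designs coincide at every budget, on all weighted graphs and on closed manifolds of dimension at most three. The graph result covers point clouds sampled in any way from a manifold of any dimension.

b) The optimal designs are nested, so an optimal experiment can always be extended to a larger optimal experiment.

c) On graphs, the sequential algorithm is within the sharp factor three of the best design of the same size. Its G-efficiency tends to one, uniformly over graphs, as the variance becomes small relative to the noise.

Section 2 sets up the models, Section 3 proves the equivalence, and Section 4 analyzes the algorithm. Section 5 contains examples and Section 6 concludes. The propositions are proved in the Supplementary Material.

## 2 Optimal Design of Experiments on Manifolds

### 2.1 Regularized Designs on Euclidean Space

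Consider the model $y=\beta^\top g(z)+\varepsilon$ with $\beta\in\mathbb R^p$, noise variance scaled to one, and a positive definite penalty $\beta^\top C\beta$. A continuous design is a finite nonnegative measure $\xi$ on the candidate set $\mathcal X$. Its mass $|\xi|$ is the budget. An *exact* design with $n$ labels is a sum of $n$ unit point masses. Put

$$
\begin{gathered}
M(\xi)=\int gg^\top d\xi+C,\qquad d(z,\xi)=g(z)^\top M(\xi)^{-1}g(z),\\
F(\xi)=\log\frac{\det M(\xi)}{\det C},\qquad G(\xi)=\max_{z\in\mathcal X}d(z,\xi).
\end{gathered}\tag{1}
$$

Under the prior $N(0,C^{-1})$ and Gaussian noise, $d(z,\xi)$ is the posterior variance of the response. The mean squared error in predicting a new label at $z$ is $1+d(z,\xi)$. At a given budget, D-optimal designs maximize $F$ and G-optimal designs minimize $G$. Every design satisfies

$$
|\xi|\,G(\xi)\ \ge\ \int d(\cdot,\xi)\,d\xi=p-\operatorname{Tr}\{M(\xi)^{-1}C\},\tag{2}
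$$

with equality exactly at D-optimal designs. Without a penalty the right side is constant, and G-optimality follows. With a penalty it depends on $\xi$, so equality in (2) does not compare $\xi$ with other designs. This is the gap in the argument of Li and Del Castillo (2019).

We will use the rank-one formulas

$$
F(\xi+s\delta_z)=F(\xi)+\log\{1+s\,d(z,\xi)\},\qquad \frac1{d(z,\xi+s\delta_z)}=\frac1{d(z,\xi)}+s.\tag{3}
$$

### 2.2 Graph Regularization Model

Let $\mathcal M$ be a finite set of instances and $\mathcal X\subseteq\mathcal M$ a nonempty subset. The parameter is the vector $f$ of all responses, so $g(z)$ is the indicator vector of $z$. A *Laplacian penalty* is a positive definite form

$$
\mathcal E(f)=f^\top Cf=\sum_{\{x,y\}}c_{xy}\{f(x)-f(y)\}^2+\sum_x\kappa_xf(x)^2,\qquad c_{xy},\kappa_x\ge0.\tag{4}
$$

The main case is $C=\lambda_AI+\lambda_IL$, where $L$ is the Laplacian of any weighted graph. The variance $d(z,\xi)$ is the effective resistance from $z$ to ground when the edges have conductances $c_{xy}$ and each $x$ is grounded with conductance $\kappa_x+\xi(\{x\})$.

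### 2.3 Laplace–Beltrami Model

Let $\mathcal M$ be a closed Riemannian manifold of dimension $q\le3$, with Laplace–Beltrami operator $\Delta\ge0$, and let $\mathcal X\subseteq\mathcal M$ be compact. For $\lambda_A,\lambda_I>0$, put

$$
\mathcal E(f)=\lambda_A\int_{\mathcal M}f^2+\lambda_I\int_{\mathcal M}|\nabla f|^2 .
$$

Let $H$ be the Sobolev space $H^1(\mathcal M)$ with inner product $\mathcal E$. Operators act on $H$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

For $q\ge2$, point values have infinite prior variance. We therefore begin with labels that measure a local average $E_\tau f(z)=\langle g_\tau(z),f\rangle$, where $E_\tau=e^{-\tau\Delta/2}$. In terms of the heat kernel $k_s$, the prior variance is

$$
\|g_\tau(z)\|^2=\lambda_I^{-1}\int_0^\infty e^{-s\lambda_A/\lambda_I}k_{s+\tau}(z,z)\,ds=c_\tau+m_\tau(z).\tag{5}
$$

Here $c_\tau$ is the same integral with $k_{s+\tau}(z,z)$ replaced by $\{4\pi(s+\tau)\}^{-q/2}$. The heat expansion (Minakshisundaram and Pleijel, 1949) gives $k_s(z,z)-(4\pi s)^{-q/2}=O(1+s^{-1/2})$, uniformly in $z$ and $s>0$. By dominated convergence, $m_\tau$ tends uniformly to a continuous function $m$ as $\tau\to0$.

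For a finite measure $\eta$ on $\mathcal X$, let $A^\tau_\eta=\int g_\tau\otimes g_\tau\,d\eta$. With $\ell(A)=\operatorname{Tr}\{\log(I+A)-A\}$, define

$$
\begin{aligned}
F_\tau(\eta)&=\log\det(I+A^\tau_\eta)-c_\tau|\eta|=\int m_\tau\,d\eta+\ell(A^\tau_\eta),\\
d_\tau(z,\eta)&=\langle g_\tau(z),(I+A^\tau_\eta)^{-1}g_\tau(z)\rangle-c_\tau,\qquad G_\tau(\eta)=\max_{\mathcal X}d_\tau(\cdot,\eta).
\end{aligned}\tag{6}
$$

Subtracting $c_\tau$ does not affect comparisons between designs of equal mass.

We now define the criteria at $\tau=0$. Let $(e_i)$ be an orthonormal basis of $H$ consisting of eigenfunctions of $\Delta$. A *design* is a finite nonnegative measure $\xi$ on $\mathcal X$ for which the matrix $(\int e_ie_j\,d\xi)$ defines a Hilbert–Schmidt operator $A_\xi$. Every measure bounded by a multiple of a design is a design. By Weyl's law and $q\le3$, measures with bounded density are designs. We assume that $\mathcal X$ carries a nonzero design.

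We use standard facts about $H^1$ (Fukushima et al., 2011, Sections 2.1–2.2). "Quasi-everywhere" (q.e.) means outside a set of zero capacity.

- Each $f\in H$ has a quasi-continuous version, unique q.e. We always use this version.
- A convergent sequence in $H$ has a subsequence that converges q.e.
- A measure satisfying $\int|f|\,d\xi\le c\,\mathcal E(f)^{1/2}$ for smooth $f$ charges no set of zero capacity.

The last fact applies to designs. Hence $\langle f,A_\xi h\rangle=\int fh\,d\xi$ for all $f,h\in H$.

For a Hilbert–Schmidt operator $B\succeq0$, write $B=\sum_j\phi_j\otimes\phi_j$ with orthogonal eigenvectors $\phi_j$, and define its diagonal by $[B]=\sum_j\phi_j^2$. For every design $\mu$,

$$
\int[B]\,d\mu=\operatorname{Tr}(A_\mu B)<\infty.\tag{7}
$$

Applying (7) to restrictions of $\mu$ shows that $[B]$ is additive in $B$, $\mu$-a.e. With $R_\xi=(I+A_\xi)^{-1}$, put

$$
F(\xi)=\int m\,d\xi+\ell(A_\xi),\qquad d(\cdot,\xi)=m-[I-R_\xi],\qquad G(\xi)=\sup_{|\mu|=1}\int d(\cdot,\xi)\,d\mu,\tag{8}
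$$

where $\mu$ ranges over designs. Thus $G(\xi)$ is the least constant that bounds $d(\cdot,\xi)$ almost everywhere for every design. Theorem 2 will show that (8) is the correct limit of (6).

This notation also covers the graph model. Take $H=\mathbb R^{\mathcal M}$ with inner product (4), take $m(z)=(C^{-1})_{zz}$, and read "q.e." as "everywhere". Then (8) reduces to (1).

## 3 Equivalence Theorem on Manifolds

Four auxiliary results lead to the theorem. They hold in both models.

**Proposition 1.**

1. *On positive semidefinite Hilbert–Schmidt operators, $\ell$ is continuous and weakly upper semicontinuous, and $\ell(A)\to-\infty$ as $\|A\|_2\to\infty$.*
2. *For all designs $\xi$ and $\eta$,*
$$
-\tfrac12\|A_\eta-A_\xi\|_2^2\le F(\eta)-F(\xi)-\int d(\cdot,\xi)\,d(\eta-\xi)\le0.\tag{9}
$$
3. *Given a design $\xi$ and $s>0$, the function $F(\xi+\zeta)$ attains its maximum over designs $\zeta$ of mass $s$. The maximizers are those for which $d(\cdot,\xi+\zeta)=G(\xi+\zeta)$, $\zeta$-a.e.*

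*Parts 2 and 3 also hold for the criteria (6), with all finite nonnegative measures on $\mathcal X$ allowed.*

**Proposition 2 (Maximum principle).** *Let $\xi,\zeta$ be designs and $c\ge0$. Suppose that $B=R_\xi A_\zeta V$ is positive semidefinite, where $V$ is bounded. If $[B]\le c$ holds $\zeta$-a.e., then it holds q.e. on $\mathcal M$.*

*In particular, if $d(\cdot,\xi)-d(\cdot,\xi+\zeta)\le c$ holds $\zeta$-a.e., then it holds almost everywhere for every design.*

**Proposition 3.** *Let $\xi\ne0$ be a design with $d(\cdot,\xi)\ge a$, $\xi$-a.e. There are a design $\nu$ of mass one and a number $\gamma>0$ such that, with $U=[R_\xi A_\nu R_\xi]$,*

$$
\int d(\cdot,\xi)\,d\nu\ge a,\qquad U\le\gamma\ \text{ q.e. on }\mathcal M,\qquad U=\gamma\ \ \xi\text{-a.e.}
$$

**Proposition 4 (Comparison principle).** *Let $\xi\ne0$ be a design with $d(\cdot,\xi)\ge a$, $\xi$-a.e. Then $G(\eta)>a$ for every design $\eta\neq\xi$ with $|\eta|\le|\xi|$.*

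On a graph, $U(z)=\sum_x\nu(\{x\})\{M(\xi)^{-1}\}_{xz}^2$. Thus $\nu$ is the equilibrium measure of the *squared* posterior covariance, and it serves as a least favorable distribution of the prediction point. Its construction follows the classical energy method of Frostman (1935). On graphs, its existence is closely related to the theorem that Hadamard powers of potential matrices are potential matrices (Dellacherie et al., 2009).

**Theorem 1 (Equivalence Theorem).** *In either model, let $t>0$ and let $\xi^*$ be a design of mass $t$. The following are equivalent:*

1. *$\xi^*$ maximizes $F$ among designs of mass $t$;*
2. *$\xi^*$ minimizes $G$ among designs of mass $t$;*
3. *$d(\cdot,\xi^*)=G(\xi^*)$, $\xi^*$-a.e.*

*Exactly one design $\xi_t$ has these properties. Moreover, $\xi_s\le\xi_t$ as measures whenever $0<s\le t$.*

**Proof**

**(1) 1 ⇔ 3.** This is Proposition 1 with $\xi=0$, which also shows that such a design exists.

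**(2) 3 ⇒ 2.** Apply Proposition 4 with $a=G(\xi^*)$. Every other design of mass $t$ has a strictly larger value of $G$.

**(3) 2 ⇒ 1.** By the first two steps, a maximizer of $F$ exists and is the only minimizer of $G$. This also proves uniqueness.

**(4) Nesting.** Let $s<t$, and let $\zeta$ maximize $F(\xi_s+\zeta)$ subject to $|\zeta|=t-s$. Put $u=G(\xi_s)$ and $u'=G(\xi_s+\zeta)\le u$. By Proposition 1, $d(\cdot,\xi_s+\zeta)=u'$ holds $\zeta$-a.e. Hence

$$
d(\cdot,\xi_s)-d(\cdot,\xi_s+\zeta)\le u-u'
$$

holds $\zeta$-a.e. By Proposition 2 it also holds $\xi_s$-a.e.

Since $d(\cdot,\xi_s)=u$ holds $\xi_s$-a.e., it follows that $d(\cdot,\xi_s+\zeta)\ge u'$ holds $\xi_s$-a.e. The reverse inequality follows from the definition of $u'$. So $\xi_s+\zeta$ satisfies statement 3 and equals $\xi_t$. ∎

On a graph, statement 3 reads $tG(\xi^*)=p-\operatorname{Tr}\{M(\xi^*)^{-1}C\}$, which is the form proposed by Li and Del Castillo (2019). The comparison principle also applies to exact designs, which lose less than one label's worth of precision.

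**Corollary 1.** *On a graph, let $\eta$ be an exact design with $n\ge1$ labels such that moving a single label cannot increase $F$. Then $1/G(\eta)>1/G(\xi_n)-1$.*

**Proof**

Let $v=G(\eta)$ be attained at $z$, and put $\eta^+=\eta+\delta_z$. For $x$ in the support of $\eta^+$ we have $F(\eta^+-\delta_x)\le F(\eta)$. By (3), $d(x,\eta^+-\delta_x)\ge v$, and therefore $d(x,\eta^+)\ge v/(1+v)$. Proposition 4 gives $G(\xi_n)>v/(1+v)$. ∎

We next return to labels that measure local averages. Here all measures compete, including exact designs.

**Theorem 2 (Local Averages).** *In the Laplace–Beltrami model, let $\xi^\tau$ maximize $F_\tau$ among all nonnegative measures of mass $t$ on $\mathcal X$. As $\tau\to0$, $\xi^\tau$ converges weakly to $\xi_t$, and*

$$
\lim_{\tau\to0}G_\tau(\xi^\tau)=\lim_{\tau\to0}\ \inf_{|\eta|=t}G_\tau(\eta)=G(\xi_t),
$$

*where the infimum is over the same class of measures.*

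**Proof**

**(1) Convergence of the designs.** For a design $\xi$, we have $A^\tau_\xi=E_\tau A_\xi E_\tau\to A_\xi$ in Hilbert–Schmidt norm, so $F_\tau(\xi)\to F(\xi)$. Thus $\liminf F_\tau(\xi^\tau)\ge F(\xi_t)$, and Proposition 1 shows that $\|A^\tau_{\xi^\tau}\|_2$ stays bounded.

Suppose that $\xi^\tau\to\xi$ weakly along a sequence $\tau\to0$. The matrix entries of $A^\tau_{\xi^\tau}$ tend to $\int e_ie_j\,d\xi$. So $\xi$ is a design, and these operators tend weakly to $A_\xi$. Upper semicontinuity gives $F(\xi)\ge\limsup F_\tau(\xi^\tau)$ along the sequence. Hence $\xi=\xi_t$. By weak compactness, $\xi^\tau\to\xi_t$ and $F_\tau(\xi^\tau)\to F(\xi_t)$.

**(2) Upper bound.** For $0<h<1$, Proposition 1 gives

$$
F_\tau((1-h)\xi_t)\le F_\tau(\xi^\tau)-ht\,G_\tau(\xi^\tau).
$$

Therefore $\limsup G_\tau(\xi^\tau)\le\{F(\xi_t)-F((1-h)\xi_t)\}/(ht)$. By (9) and Theorem 1, the right side tends to $G(\xi_t)$ as $h\to0$.

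**(3) Lower bound.** Take $\nu$ and $\gamma$ from Proposition 3 with $\xi=\xi_t$ and $a=G(\xi_t)$. Write $R=R_{\xi_t}$, $E=E_\tau$, $J=A_\nu^{1/2}$ and $Y=ERJ$. Let $\eta$ be any measure of mass $t$, and put $N=I+A^\tau_\eta$. Expanding $\|N^{-1/2}EJ-N^{1/2}Y\|_2^2\ge0$ gives

$$
c_\tau+\int d_\tau(\cdot,\eta)\,d\nu=\|N^{-1/2}EJ\|_2^2\ge\|EJ\|_2^2-\|EJ-Y\|_2^2-\operatorname{Tr}(Y^*A^\tau_\eta Y).
$$

The first term on the right is $c_\tau+\int m_\tau\,d\nu$. For the second, $E$ is a contraction and $(I-R)^2=(I-R)-RA_{\xi_t}R$, so

$$
\|EJ-Y\|_2^2\le\operatorname{Tr}\{A_\nu(I-R)^2\}=\operatorname{Tr}\{A_\nu(I-R)\}-\gamma t.
$$

For the third, write $RA_\nu R=\sum_j\phi_j\otimes\phi_j$. We have $\sum_j\phi_j^2\le\gamma$ almost everywhere for the volume measure, and $E^2$ averages against a probability density. Jensen's inequality gives

$$
\operatorname{Tr}(Y^*A^\tau_\eta Y)=\int\sum_j(E^2\phi_j)^2\,d\eta\le\gamma t.
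$$

Combining the three estimates yields $G_\tau(\eta)\ge G(\xi_t)-\|m_\tau-m\|_\infty$ for every $\eta$. ∎

## 4 Sequential Algorithm and Efficiency Analysis

This section concerns the graph model. The nesting in Theorem 1 suggests that little is lost by adding labels one at a time and never moving them. Two further results quantify the loss.

For a Laplacian penalty $C$, let $Z\sim N(0,C^{-1})$ and $r(x\mid S)=\operatorname{Var}(Z_x\mid Z_y,\ y\in S)$.

**Proposition 5.** *Let $S$ and $T$ be vertex sets with $|S|<|T|$.*

1. *Some $x\in T\setminus S$ satisfies $r(x\mid S)\ge\frac12\,r(x\mid T\setminus\{x\})$.*
2. *Suppose that $T=\{x_1,\dots,x_k\}$ and that $r(x_i\mid x_1,\dots,x_{i-1})\ge r(x_j\mid x_1,\dots,x_{i-1})$ whenever $i<j$. Then some $x\in T\setminus S$ satisfies $r(x\mid S)\ge\frac13\,r(x_k\mid x_1,\dots,x_{k-1})$.*

The proof adapts the pigeonhole argument for farthest-point clustering (Gonzalez, 1985), with regions defined by harmonic functions in place of metric balls.

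**Proposition 6.** *For $u>0$, let $\Psi_u(\eta)=\max_{\xi\ge\eta}\{F(\xi)-u|\xi|\}$. If $z\in\mathcal X$ and $d(z,\eta)=G(\eta)\ge u$, then*

$$
\Psi_u(\eta)-\Psi_u(\eta+\delta_z)\le u-\log(1+u).
$$

The algorithm is the regularized form of the procedure of Wynn (1970). It is also the discrete form of the ODOEM algorithm of Li and Del Castillo (2019), with a fixed penalty and with repeated labels allowed.

> **Algorithm 1.** Start from $\eta_0=0$. For $k=0,1,2,\dots$:
>
> 1. Choose any $z_{k+1}\in\operatorname{argmax}_{z\in\mathcal X}d(z,\eta_k)$.
> 2. Set $\eta_{k+1}=\eta_k+\delta_{z_{k+1}}$.

Write $v_n=G(\eta_n)$, a nonincreasing sequence. Let $G_n^*$ and $F_n^*$ be the optimal values among exact designs with $n$ labels.

**Theorem 3 (Efficiency Theorem).** *For every Laplacian penalty, every candidate set and every $n\ge1$:*

1. *$1+v_n\le3(1+G_n^*)$. The constant 3 cannot be lowered for any $n\ge2$.*
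2. *The G-efficiency satisfies $G_n^*/v_n\ge\max\{1/7,\ 1-\sqrt{v_n}\}$.*
3. *$F_n^*-F(\eta_n)\le n\min\{\log2,\ v_n-\log(1+v_n)\}$.*

**Proof**

**(1) The factor three.** Represent a label at $z$ by a new vertex, with $\kappa=0$, joined to $z$ by an edge of conductance one. The enlarged form is again a Laplacian penalty. The law of $Z$ on the old vertices is unchanged, and its value at the new vertex is $Z_z$ plus independent standard normal noise. Hence, if $S$ represents an exact design $\eta$ and $x\notin S$ represents a further label at $z$, then $r(x\mid S)=1+d(z,\eta)$.

Let $T$ represent $z_1,\dots,z_{n+1}$, and let a disjoint set $S$ represent a G-optimal exact design with $n$ labels. The selection rule gives the ordering required in part 2 of Proposition 5. Therefore $1+G_n^*\ge(1+v_n)/3$. Sharpness is shown in Section 5.2.

**(2) The determinant.** Let $T$ represent a D-optimal exact design with $k+1$ labels, and let a disjoint set $S$ represent $\eta_k$. For the vertex $x$ in part 1 of Proposition 5, formula (3) gives

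$$
F^*_{k+1}\le F^*_k+\log r(x\mid T\setminus\{x\})\le F_k^*+\log2+\log(1+v_k).
$$

Summing over $k<n$ yields $F_n^*\le F(\eta_n)+n\log2$.

Now put $v=v_n$. Since $d(\cdot,\eta_n)\le v$ on $\mathcal X$, inequality (9) gives $\Psi_v(\eta_n)=F(\eta_n)-nv$. Proposition 6 applies with $u=v$ at each of the first $n$ steps. Adding these inequalities shows that every continuous design $\xi$ satisfies

$$
F(\xi)-v|\xi|\le\Psi_v(0)\le F(\eta_n)-n\log(1+v).\tag{10}
$$

Taking $|\xi|=n$ completes the proof of statement 3.

**(3) G-efficiency.** By Theorem 1, the number $\rho=G(\xi_n)/v$ satisfies $0<\rho\le G_n^*/v\le1$. For $0<s\le1$ we have $M(s\xi_n)\succeq sM(\xi_n)$, so

$$
F(\xi_n)-F(\rho\xi_n)=\int_\rho^1\!\!\int d(\cdot,s\xi_n)\,d\xi_n\,ds\le n\rho v\log(1/\rho).
$$

Insert $\xi=\rho\xi_n$ in (10) and use $F(\eta_n)\le F(\xi_n)$. This gives

$$
\rho(1-\log\rho)\ge\frac{\log(1+v)}{v}.\tag{11}
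$$

The left side is at most $1-(1-\rho)^2/2$, and the right side is at least $1-v/2$. Hence $\rho\ge1-\sqrt v$.

If $v\le7/2$, the right side of (11) exceeds $0.429$. The left side increases with $\rho$ and is below $0.421$ at $\rho=1/7$, so $\rho>1/7$. If $v\ge7/2$, statement 1 gives $G_n^*\ge(v-2)/3\ge v/7$. ∎

The inequality in statement 1 also holds when repeats are forbidden, $n<|\mathcal X|$, and the maximum is taken over unlabeled candidates. The proof is the same, with one new vertex per candidate shared by $S$ and $T$.

The algorithm also computes the continuous optimum. Run it for $n$ steps with increments $\alpha\delta_z$, where $\alpha=t/n$. Applying (10) to the penalty $C/\alpha$ shows that the resulting value of $F$ is within $t\alpha G(0)^2/2$ of $F(\xi_t)$. By compactness and uniqueness, the design tends to $\xi_t$ as $n\to\infty$.

## 5 Examples

### 5.1 General Features

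*The equivalence can fail.* Take $C=I_2$, budget one, and three candidates with features $(2,1)$, $(2,-1)$ and $(5/2,0)$.

| Weights | $M(\xi)$ | Variances |
|---|---|---|
| $(1/2,\ 1/2,\ 0)$ | $\operatorname{diag}(5,\ 2)$ | $13/10,\ \ 13/10,\ \ 5/4$ |
| $(2/5,\ 2/5,\ 1/5)$ | $\operatorname{diag}(109/20,\ 9/5)$ | $1265/981,\ \ 1265/981,\ \ 125/109$ |

The first design attains equality in (2), so it is D-optimal. It is not G-optimal, because $1265/981<1.29$. The optimal information matrix is unique and depends continuously on $C$, so the failure persists when a small Laplacian term is added to the penalty.

*The algorithm can lose a factor $n+1$.* Take $C=\lambda_AI_{n+1}$. The candidates are the coordinate vectors and $b_1/2,\dots,b_n/2$, where the $b_j$ form an orthonormal basis of $(1,\dots,1)^\perp$. Algorithm 1 selects $n$ distinct coordinate vectors, so $v_n=1/\lambda_A$. Labeling the vectors $b_j/2$ gives $G\le4+1/\{(n+1)\lambda_A\}$. The ratio of these two bounds tends to $n+1$ as $\lambda_A\to0$.

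### 5.2 Sharpness of the Factor Three

Place five candidates on a path at positions $0,1,3,5,6$. Give each edge a resistance equal to $K$ times its length. Set $\kappa_x=\kappa$ at the two ends and $\kappa_x=0$ elsewhere. The prior variance at position $s$ is

$$
\frac{(\kappa^{-1}+Ks)\{\kappa^{-1}+K(6-s)\}}{2\kappa^{-1}+6K}.
$$

It is largest at $s=3$, which therefore receives the first label. After the second label, at least one side of the center is still unlabeled. The end of that side has variance at least $(\kappa+1/(3K))^{-1}$. In contrast, labels at positions 1 and 5 give $G\le1+K$. Letting $\kappa\to0$ and then $K\to\infty$ shows that 3 is sharp for $n=2$.

For larger $n$, add $n-2$ isolated candidates with much larger prior variance. The algorithm first labels each of them once, and the competing design does the same.

The example can be realized with $C=\lambda_AI+L$. Give every vertex $\kappa_x=\lambda_A=\kappa/N$, and attach $N$ non-candidate leaves to each end by unit edges. As $N\to\infty$, the variances on the path tend to those above.

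## 6 Conclusions

Under a Laplacian penalty, one continuous design both maximizes information and minimizes the largest prediction variance, and it only gains mass as the budget grows. On graphs, labeling the most uncertain instance is within a universal factor of optimal at every stopping point. These guarantees do not depend on the size of the graph or on the dimension, curvature or sampling density of the underlying manifold.

Three questions remain. An arbitrary ambient kernel is not covered, and it would be useful to characterize all penalties for which the equivalence holds. In dimension four and above, the variance reduction produced by a smooth design diverges, so the continuum problem needs a different formulation, although the graph theorems still apply. Finally, the best universal bound for $v_n/G_n^*$ lies between 3 and 7.

## SUPPLEMENTARY MATERIAL

We first record a compactness fact. Suppose that designs $\mu_k$ have bounded norms $\|A_{\mu_k}\|_2$. Their masses $\langle1,A_{\mu_k}1\rangle$ are then bounded, so a subsequence converges weakly to a measure $\mu$ on $\mathcal X$. The matrix entries converge along it. Hence $\mu$ is a design, and $A_{\mu_k}\to A_\mu$ weakly in the Hilbert–Schmidt space along this subsequence. Note also that $A_\mu$ determines $\mu$, because $\int f\,d\mu=\langle1,A_\mu f\rangle$.

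**Proof of Proposition 1:**

The function $\ell(A)$ is the logarithm of the regularized determinant $\det_2(I+A)$, which is continuous in Hilbert–Schmidt norm (Simon, 2005, Chapter 9).

Let $A,A'\succeq0$, $B=A'-A$ and $R_s=(I+A+sB)^{-1}$ for $0\le s\le1$. In finite dimensions, the first two derivatives of $\ell(A+sB)$ are $-\operatorname{Tr}\{(I-R_s)B\}$ and $-\|R_s^{1/2}BR_s^{1/2}\|_2^2$. Therefore

$$
-\tfrac12\|B\|_2^2\le\ell(A')-\ell(A)+\operatorname{Tr}\{(I-R_0)B\}\le0.
$$

Finite-rank approximation extends this to Hilbert–Schmidt operators. The right inequality implies weak upper semicontinuity, and both inequalities together with (7) give (9). Since $a-\log(1+a)\ge a^2/(2+2a)$ for $a\ge0$, we also have

$$
\ell(A)\le-\frac{\|A\|_2^2}{2+2\|A\|_2}.
$$

This proves parts 1 and 2. A maximizer in part 3 exists by part 1 and compactness.

Let $\zeta$ be a maximizer, let $\mu$ have mass $s$, and write $d=d(\cdot,\xi+\zeta)$. Apply the left inequality in (9) to the perturbation $h(\mu-\zeta)$ and let $h\downarrow0$. This gives $\int d\,d\mu\le\int d\,d\zeta$, so $\int d\,d\zeta\ge sG(\xi+\zeta)$. Since $d\le G(\xi+\zeta)$ holds $\zeta$-a.e., equality holds $\zeta$-a.e. The converse follows from the right inequality in (9).

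The same computations apply to (6). There a maximizer exists because $g_\tau$ is continuous, which makes $F_\tau$ weakly continuous on measures of fixed mass. ∎

**Proof of Proposition 2:**

Put $\mathcal E_\xi(f,h)=\mathcal E(f,h)+\int fh\,d\xi$ and write $B=\sum_j\phi_j\otimes\phi_j$. Each $\phi_j$ lies in the range of $B$, so $\phi_j=R_\xi A_\zeta h_j$ for some $h_j\in H$. Consequently

$$
\mathcal E_\xi(\phi_j,f)=\int h_jf\,d\zeta=0\qquad\text{whenever }f=0\ \ \zeta\text{-a.e.}
$$

Fix $k$ and let $\Phi=(\phi_1,\dots,\phi_k)$. Let $\Pi$ be the nearest-point projection of $\mathbb R^k$ onto the centered ball of radius $\sqrt c$, and put $(\psi_1,\dots,\psi_k)=\Pi\circ\Phi$. The map $\Pi$ is 1-Lipschitz and fixes the origin. So it does not increase the Euclidean norms of values, edge differences or directional derivatives. Hence $\psi_j\in H$ and

$$
\sum_{j\le k}\mathcal E_\xi(\psi_j)\le\sum_{j\le k}\mathcal E_\xi(\phi_j).
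$$

By hypothesis, $\psi_j=\phi_j$ holds $\zeta$-a.e. The orthogonality above then gives

$$
\sum_{j\le k}\mathcal E_\xi(\psi_j)=\sum_{j\le k}\mathcal E_\xi(\phi_j)+\sum_{j\le k}\mathcal E_\xi(\psi_j-\phi_j).
$$

Thus $\psi_j=\phi_j$ in $H$. Both functions are quasi-continuous, so they agree q.e., and $|\Phi|^2\le c$ q.e. Letting $k$ increase proves the first assertion.

For the second, take $B=R_\xi-R_{\xi+\zeta}=R_\xi A_\zeta R_{\xi+\zeta}\succeq0$. Its diagonal equals $d(\cdot,\xi)-d(\cdot,\xi+\zeta)$ almost everywhere for every design. ∎

**Proof of Proposition 3:**

Write $R=R_\xi$. Let $\mathcal K_0$ be the cone of nonnegative measures bounded by a multiple of $\xi$. By compactness, every operator in the Hilbert–Schmidt closure of $\{A_\mu:\mu\in\mathcal K_0\}$ comes from a design. Let $\mathcal K$ be the cone of these designs. The inequality

$$
\int m\,d\mu-\operatorname{Tr}\{A_\mu(I-R)\}=\int d(\cdot,\xi)\,d\mu\ge a|\mu|
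$$

holds on $\mathcal K_0$ and passes to $\mathcal K$ by taking limits.

The set $\{A_\mu:\mu\in\mathcal K,\ |\mu|=1\}$ is nonempty, closed and convex. The Hilbert norm $\|R^{1/2}AR^{1/2}\|_2$ is equivalent to $\|A\|_2$, so it attains its minimum on this set at some $A_\nu$. Let $\gamma>0$ be the squared minimum. The first-order condition is

$$
\int U\,d\mu=\operatorname{Tr}(A_\mu RA_\nu R)\ge\gamma|\mu|\qquad(\mu\in\mathcal K),\tag{12}
$$

with equality at $\mu=\nu$.

Let $\varphi\ge0$ be continuous. Choose $\mu_k\in\mathcal K_0$ with $A_{\mu_k}\to A_\nu$ and $\mu_k\to\nu$ weakly. Then $\varphi\mu_k\in\mathcal K_0$ and $\|A_{\varphi\mu_k}\|_2\le\|\varphi\|_\infty\|A_{\mu_k}\|_2$, so $A_{\varphi\mu_k}\to A_{\varphi\nu}$ weakly. Closed convex sets are weakly closed, and therefore $\varphi\nu\in\mathcal K$.

By (12), $\int\varphi(U-\gamma)\,d\nu\ge0$ for every such $\varphi$, so $U\ge\gamma$ holds $\nu$-a.e. Since $\int U\,d\nu=\gamma$, equality holds $\nu$-a.e. Proposition 2, with $\zeta=\nu$ and $V=R$, gives $U\le\gamma$ q.e. Finally, (12) with $\mu=\xi$ forces $U=\gamma$, $\xi$-a.e. ∎

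**Proof of Proposition 4:**

Take $\nu,\gamma,U$ from Proposition 3, and put $R=R_\xi$ and $B=A_\eta-A_\xi$. The resolvent identity

$$
R_\eta=R-RBR+RBR_\eta BR
$$

gives

$$
\begin{aligned}
G(\eta)\ge\int d(\cdot,\eta)\,d\nu
&=\int d(\cdot,\xi)\,d\nu+\int U\,d\xi-\int U\,d\eta+\|R_\eta^{1/2}BRA_\nu^{1/2}\|_2^2\\
&\ge a+\gamma(|\xi|-|\eta|)+\|R_\eta^{1/2}BRA_\nu^{1/2}\|_2^2 .
\end{aligned}
$$

Suppose that $|\eta|\le|\xi|$ and $G(\eta)\le a$. Then $BRA_\nu=0$. Writing $RA_\nu R=\sum_j\phi_j\otimes\phi_j$, we obtain $B\phi_j=0$ for all $j$. That is,

$$
\int f\phi_j\,d\eta=\int f\phi_j\,d\xi\qquad\text{for all }f\in H.
$$

The finite signed measures $\phi_j\eta$ and $\phi_j\xi$ are therefore equal. So $\eta$ and $\xi$ agree on $\{U>0\}$, a set that carries $\xi$. It follows that $\eta\ge\xi$, and the mass constraint gives $\eta=\xi$. ∎

**Proof of Proposition 5:**

For $x\notin S$, the Gaussian conditional variance satisfies

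$$
1/r(x\mid S)=\min\{\mathcal E(f):f(x)=1,\ f|_S=0\}.\tag{13}
$$

For $x\in T$, let $u_x$ minimize $\mathcal E$ among functions equal to one at $x$ and zero on $T\setminus\{x\}$. Truncation shows that $u_x\ge0$. Also, $u_x$ is $\mathcal E$-orthogonal to all functions vanishing on $T$.

The matrix $Q_{xy}=\mathcal E(u_x,u_y)$ is the Schur complement of $C$ onto $T$, so it is the inverse covariance of $Z_T$. For distinct $x,y\in T$, put

$$
w_{xy}=-Q_{xy}=\sum_zc_{yz}u_x(z)\ge0,\qquad b_x=\sum_{y'\in T}Q_{xy'}=\mathcal E(u_x,1)=\sum_z\kappa_zu_x(z)\ge0.
$$

Choose positive numbers $\theta_{xy}$ with $\theta_{xy}\theta_{yx}=1$, and define

$$
h_x=u_x-\sum_{y\in T\setminus\{x\}}\theta_{xy}u_y.
$$

The sets $\{h_x>0\}$ are disjoint, since at a common point we would have $u_x>\theta_{xy}u_y>u_x$. As $|S|<|T|$, one of these sets misses $S$.

For the corresponding $x$, the positive part $f=h_x^+$ vanishes on $S$ and agrees with $u_x$ on $T$. In particular $x\notin S$. By (4), $\mathcal E(h^+,h^-)\le0$ for every function $h$. Hence

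$$
\mathcal E(f)\le\mathcal E(f,h_x)=\mathcal E(u_x,h_x),
$$

where the equality holds because $f-u_x$ vanishes on $T$. With (13), this proves that some $x\in T\setminus S$ satisfies

$$
\frac1{r(x\mid S)}\le b_x+\sum_{y\ne x}(1+\theta_{xy})w_{xy}.\tag{14}
$$

*Part 1.* Take all $\theta_{xy}=1$. The right side of (14) is at most $2Q_{xx}=2/r(x\mid T\setminus\{x\})$.

*Part 2.* Index $T$ by $1,\dots,k$. The numbers $\pi_i=r(x_i\mid x_1,\dots,x_{i-1})$ are nonincreasing. Fix $i$, and let $\Sigma$ be the conditional covariance of $Z_{x_i},\dots,Z_{x_k}$ given the earlier variables. It is the inverse of the corresponding principal submatrix of $Q$, so

$$
1=\Big(b_i+\sum_{j<i}w_{ij}\Big)\Sigma_{ii}+\sum_{j>i}w_{ij}(\Sigma_{ii}-\Sigma_{ij}).
$$

Here $\Sigma_{ii}=\pi_i\ge\pi_k$. For $j>i$, the ordering gives $\Sigma_{ii}\ge\Sigma_{jj}$, and therefore

$$
2(\Sigma_{ii}-\Sigma_{ij})\ge\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}\ge r(x_j\mid x_1,\dots,x_i)\ge\pi_j\ge\pi_k.
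$$

The second inequality holds because the expression on its left is the conditional variance of $Z_{x_j}-Z_{x_i}$, which can only decrease when we also condition on $Z_{x_i}$. Thus, for every $i$,

$$
b_i+\sum_{j<i}w_{ij}+\frac12\sum_{j>i}w_{ij}\le\frac1{\pi_k}.\tag{15}
$$

(This estimate is akin to nonnegativity of the resistance curvature of Devriendt and Lambiotte (2022) at a vertex of largest variance.)

Choose $\theta_{ij}=2$ for $j<i$ and $\theta_{ij}=1/2$ for $j>i$. The right side of (14) becomes

$$
b_i+3\sum_{j<i}w_{ij}+\frac32\sum_{j>i}w_{ij},
$$

which is at most $3/\pi_k$ by (15). ∎

**Proof of Proposition 6:**

The maxima exist because $F(\xi)$ grows at most logarithmically in $|\xi|$. For $0\le s\le1$, let $\mu=\eta+s\delta_z+\zeta$, with $\zeta\ge0$, attain $\Psi_u(\eta+s\delta_z)$. The first-order conditions say that $d(\cdot,\mu)\le u$ on $\mathcal X$, with equality on the support of $\zeta$.

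On that support we have $d(\cdot,\eta+\zeta)\ge d(\cdot,\mu)=u$, and so

$$
d(\cdot,\eta)-d(\cdot,\eta+\zeta)\le G(\eta)-u.
$$

By Proposition 2, this inequality also holds at $z$. Since $d(z,\eta)=G(\eta)$, we get $d(z,\eta+\zeta)\ge u$. Formula (3) then gives $d(z,\mu)\ge u/(1+su)$.

Let $0\le s'<s$ and $\xi\ge\eta+s'\delta_z$. Write $\xi-\mu=(\xi-\eta-s'\delta_z)-(s-s')\delta_z-\zeta$. By (9) and the first-order conditions,

$$
\{F(\xi)-u|\xi|\}-\{F(\mu)-u|\mu|\}\le\int\{d(\cdot,\mu)-u\}\,d(\xi-\mu)\le(s-s')\{u-d(z,\mu)\}.
$$

Therefore

$$
\Psi_u(\eta+s'\delta_z)-\Psi_u(\eta+s\delta_z)\le(s-s')\Big(u-\frac u{1+su}\Big).
$$

Summing over a partition of $[0,1]$ and letting its mesh tend to zero gives

$$
\Psi_u(\eta)-\Psi_u(\eta+\delta_z)\le\int_0^1\Big(u-\frac u{1+su}\Big)ds=u-\log(1+u).\qquad∎
$$
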